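\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\imp}[1]{\mathsf{imp}(#1)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vu}{\mathsf{u}}
\newcommand{\vb}{\mathsf{b}}

\begin{document}

\title{A Short Proof of the Speedup Bound for Coded Switches with
Unicasts and Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a $K\times N$ switch that uses fanout splitting and
intra-flow network coding, and carries only unicasts and broadcasts.
Kim, Sundararajan and M\'edard showed that the imperfection ratio of
its enhanced conflict graph, and hence the speedup it needs for 100\%
throughput, is at most $\min(\frac{2K-1}{K},\frac{2N}{N+1})$. We give
a short proof that uses no theory of perfect graphs. The unicasts are
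scheduled by one random matching, and Hall's theorem fits the
broadcasts into the ports left free. The argument gives the bound
$4/3$ for all $K$ and $N$, which implies the earlier bound except in
the immediate cases $K=1$ and $N=1$.
\end{abstract}

\section{Introduction}

With unicast traffic, an input-queued crossbar switch can sustain any
rates that overload none of its ports \cite{uni100}. Multicast traffic
can force the fabric to run faster than the lines. Even with fanout
splitting, where a packet may reach its destinations in different
slots, no constant \emph{speedup} suffices for all switch sizes
\cite{marsan}.

Sundararajan \emph{et al.} \cite{coding} allowed each input to send
linear combinations of packets of one flow, and described the
resulting rate region by an \emph{enhanced conflict graph}. Kim,
Sundararajan and M\'edard \cite{ksm} observed that the imperfection
ratio of this graph bounds the speedup. For a $K\times N$ switch with
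unicasts and broadcasts only, they bounded the ratio by
$\min(\frac{2K-1}{K},\frac{2N}{N+1})$; see also \cite{journal}. The
proof in \cite{ksm} covers the graph by induced subgraphs in two ways,
one for each term. Four lemmas show that these subgraphs are perfect,
using the Strong Perfect Graph Theorem, the Replication Lemma and the
perfection of line graphs of bipartite graphs. A covering bound of
Gerke and McDiarmid \cite{gerke} finishes the proof.

We work in the same model, with the same restriction on the traffic.
This paper contributes the following.
\begin{enumerate}
\item We prove the bound of \cite{ksm}, on both the imperfection ratio
and the speedup, by constructing a single schedule. The only outside
result used to bound the ratio is the weighted form of Hall's theorem.
\item We show that this schedule needs speedup only $4/3$. This is
strictly below the earlier bound when $K\ge2$ and $N\ge3$; that bound
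tends to $2$ as both $K$ and $N$ grow.
\end{enumerate}

The idea is that a broadcast can use an input and an output whenever
both are free of unicasts. If ports were free independently of one
another, a three-line calculation would show that speedup $4/3$ leaves
enough room. Rounding the unicast rates along alternating paths does
at least as well as independence.

The rounding procedure is not new. It is the dependent rounding of
Gandhi \emph{et al.} \cite{gkps}, a randomized form of the pipage
rounding of Ageev and Sviridenko \cite{pipage}. Saha and Srinivasan
\cite{saha} and Kalaitzis \emph{et al.} \cite{kalaitzis} showed that
it makes the vertices on one side negatively correlated. Our Lemma
\ref{round} is their argument with one vertex of the other side
included; the same pattern of correlations is familiar from
monomer--dimer systems \cite{hl}. The plan of rounding first and then
filling the remaining space also appears in \cite{kalaitzis}. Pollner,
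Saberi and Wikum \cite{psw} use it, after scaling down, for two-stage
matching. What we add is the application to the switch.

Section \ref{def} fixes notation, and Section \ref{ratio} recalls why
the imperfection ratio controls speedup. Section \ref{KxN} contains
the proof. Section \ref{conclusion} says what remains open.

\section{Notation and Definitions}\label{def}

\subsection{Stable Set Polytope and Imperfection Ratio}

For a graph $G$, let $STAB(G)$ be the convex hull of the incidence
vectors of its stable sets, including the empty set. Thus
$x\in STAB(G)$ exactly when some random stable set contains each
vertex $v$ with probability $x_v$. Let $QSTAB(G)$ be the set of
nonnegative vertex weightings that give every clique weight at most
$1$. The \emph{imperfection ratio} \cite{gerke} is
\[
\imp{G}=\min\{t: QSTAB(G)\subseteq t\,STAB(G)\}.
\]

\subsection{Speedup}

A \emph{flow} has one input and a set of outputs, and it has one
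\emph{subflow} for each of these outputs. The \emph{enhanced conflict
graph} $G$ of a set of flows has the subflows as vertices. Two
subflows are adjacent if they share an output, or if they share an
input and belong to different flows. Given a vector $\mathbf r$ of
flow rates, let $e(\mathbf r)$ assign to each subflow the rate of its
flow.

With fanout splitting and intra-flow linear coding, the rate region is
$\{\mathbf r: e(\mathbf r)\in STAB(G)\}$ \cite[Theorem 1]{coding}. As
in \cite{ksm}, this fact serves only to translate statements about $G$
into statements about the switch. We call $\mathbf r$
\emph{admissible} if the flows at each port have total rate at most
$1$. The \emph{minimum speedup} $s_{\min}$ for 100\% throughput is the
least $s$ such that $\mathbf r/s$ lies in the rate region for every
admissible $\mathbf r$.

\subsection{Matchings}

A \emph{fractional matching} is a nonnegative $K\times N$ matrix $y$
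whose \emph{loads} $y_{i*}=\sum_j y_{ij}$ and $y_{*j}=\sum_i y_{ij}$
are all at most $1$. We view its entries as values on the edges
between inputs and outputs. A \emph{matching} is a fractional matching
with entries in $\{0,1\}$, and a port is \emph{free} in it if its load
is $0$. We use Hall's theorem in the following weighted form, a case
of the supply--demand theorem.

\begin{theorem}[Gale \cite{gale}]\label{hall}
Let $A_1,\dots,A_K$ be events in a finite probability space, and let
$a_1,\dots,a_K\ge0$ satisfy
$\Pr(\bigcup_{i\in S}A_i)\ge\sum_{i\in S}a_i$ for every set $S$ of
indices. Then, using extra randomness, one can pick at most one index
so that each $i$ is picked only when $A_i$ occurs, and with
probability exactly $a_i$.
\end{theorem}

(In flow terms, the hypothesis lets each $i$ ship a total of $a_i$ to
the outcomes $\omega\in A_i$, with $\omega$ receiving at most
$\Pr(\omega)$ in all. If $i$ ships $z_{i\omega}$ to $\omega$, then at
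$\omega$ pick $i$ with probability $z_{i\omega}/\Pr(\omega)$.)

\section{From Imperfection Ratio to Speedup}\label{ratio}

The following observation is from \cite{ksm}. We include its proof for
completeness.

\begin{proposition}\label{speed}
For any set of flows with enhanced conflict graph $G$, we have
$s_{\min}\le\imp{G}$.
\end{proposition}
\begin{IEEEproof}
Any two subflows in a clique share a port, so all of them share one
port. They also belong to distinct flows. Hence
$e(\mathbf r)\in QSTAB(G)$ for admissible $\mathbf r$, and so
$e(\mathbf r/\imp{G})\in STAB(G)$.
\end{IEEEproof}

\section{Speedup of a $K\times N$ Switch with Unicasts and
Broadcasts}\label{KxN}

\subsection{The conflict graph}

The enhanced conflict graph $G_{K,N}$ has two vertices for each input
$i$ and output $j$: the unicast $\vu_{ij}$ and the broadcast subflow
$\vb_{ij}$. Two distinct vertices are adjacent if they share an
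output, or if they share an input and at least one is a unicast. Write
a point of $QSTAB(G_{K,N})$ as a pair $(u,b)$ of nonnegative
$K\times N$ matrices. The entries $b_{ij}$ may vary with $j$. For all
$i$ and $j$, the clique constraints give
\begin{align}
u_{i*}+b_{ij}&\le1,\label{in}\\
u_{*j}+b_{*j}&\le1,\label{out}
\end{align}
where a star again denotes summation over that index.

\subsection{Scheduling the unicasts}

For a set $S$ of inputs and an output $j$, put
\[
f_{S,j}(y)=(1-y_{*j})\Bigl(1-\prod_{i\in S}y_{i*}\Bigr).
\]
For a matching $M$, the value $f_{S,j}(M)$ is $1$ if $j$ and at least
one input of $S$ are free, and is $0$ otherwise.

\begin{lemma}\label{round}
For every fractional matching $y$ there is a random matching $M$ with
$\E M=y$ and $\E f_{S,j}(M)\ge f_{S,j}(y)$ for all $S$ and $j$.
\end{lemma}
\begin{IEEEproof}
We use induction on the number of \emph{fractional} edges, those with
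$0<y_{ij}<1$. If there are none, take $M=y$. Otherwise these edges
contain an even cycle, or they form a forest and contain a path
between two leaves. Obtain $y^t$ by adding $t$ and $-t$ alternately
along this cycle or path. Let $[t_-,t_+]$, with $t_-<0<t_+$, be the
interval on which all entries of $y^t$ lie in $[0,1]$.

A load can change only at an end of the path. An end meets exactly one
fractional edge, and hence no edge of value $1$, so its load is the
value of that one edge. Thus $y^t$ is a fractional matching throughout
the interval, and $y^{t_-}$ and $y^{t_+}$ have fewer fractional edges
than $y$.

The loads of the two ends move in opposite directions if the ends are
on the same side of the switch, and in the same direction if not. So
among the nonnegative affine factors of
\[
(1-y^t_{*j})\prod_{i\in S}y^t_{i*},
\]
at most two vary with $t$, and if two do, they have opposite slopes.
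This product is therefore concave in $t$, and $f_{S,j}(y^t)$ is
convex.

Choose a random $\tau\in\{t_-,t_+\}$ with mean $0$, and draw $M$ by
applying the induction hypothesis to $y^\tau$. Then
$\E M=\E y^\tau=y$, and for all $S$ and $j$ convexity gives
$\E f_{S,j}(M)\ge\E f_{S,j}(y^\tau)\ge f_{S,j}(y)$.
\end{IEEEproof}

\subsection{Speedup of $\frac43$}

\begin{proposition}\label{43}
$\imp{G_{K,N}}\le\frac43$ for all $K,N\ge1$.
\end{proposition}
\begin{IEEEproof}
Let $(u,b)\in QSTAB(G_{K,N})$, and draw $M$ by applying Lemma
\ref{round} to the fractional matching $y=\frac34u$. Fix an output
$j$, and let $A_i$ be the event that $i$ and $j$ are both free in $M$.
For a set $S$ of inputs, put $\beta=\sum_{i\in S}b_{ij}$. By
\eqref{out} and \eqref{in},
\[
1-y_{*j}\ge\frac{1+3\beta}{4},\qquad
y_{i*}\le\frac34(1-b_{ij})\le\frac1{1+3b_{ij}},
\]
where the last inequality rearranges to $(1-3b_{ij})^2\ge0$. Since
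$\prod_{i\in S}(1+3b_{ij})\ge1+3\beta$, the lemma gives
\[
\Pr\Bigl(\bigcup_{i\in S}A_i\Bigr)\ge
\frac{1+3\beta}{4}\Bigl(1-\frac1{1+3\beta}\Bigr)=\frac34\beta .
\]
By Theorem \ref{hall}, output $j$ can pick at most one input, so that
it picks $i$ only when $i$ and $j$ are free, and with probability
$\frac34b_{ij}$.

Let every output do this, independently given $M$. Take the vertices
$\vu_{ij}$ with $M_{ij}=1$, together with the vertices $\vb_{ij}$ for
which $j$ picks $i$. No output is used twice, and an input that sends
a unicast sends nothing else, so this set is stable. Its expected
incidence vector is $\frac34(u,b)$.
\end{IEEEproof}

\subsection{Speedup of $\min(\frac{2K-1}{K},\frac{2N}{N+1})$}

\begin{theorem}\label{main}
For all $K,N\ge1$, a $K\times N$ switch with fanout splitting and
intra-flow coding that carries only unicasts and broadcasts satisfies
\[
s_{\min}\le\imp{G_{K,N}}\le
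\min\Bigl(\frac43,\ \frac{2K-1}{K},\ \frac{2N}{N+1}\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
The first inequality is Proposition \ref{speed}. If $K,N\ge2$, the
minimum equals $\frac43$ and Proposition \ref{43} applies. Otherwise
the minimum equals $1$, and we must serve any
$(u,b)\in QSTAB(G_{K,N})$ by stable sets in total time at most $1$. If
$N=1$, serve the vertices one after another and use \eqref{out}. If
$K=1$, serve the unicasts one after another and then all broadcast
subflows in parallel. This takes time $u_{1*}+\max_j b_{1j}$, which is
at most $1$ by \eqref{in}.
\end{IEEEproof}

As noted in \cite{ksm}, such a bound also holds when each input
carries unicasts and one multicast with an arbitrary set of outputs:
give weight $0$ to the missing subflows.

\section{Conclusion}\label{conclusion}

One rounding lemma and Hall's theorem prove the bound of \cite{ksm}.
They also show that a coded switch of any size needs speedup at most
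$4/3$ for unicasts and broadcasts. An example in \cite{ksm} shows that
$5/4$ is necessary once $K\ge2$ and $N\ge3$. That $5/4$ suffices is
conjectured in \cite{ksm} for $K=2$ and in \cite{journal} for all $K$.
We do not settle either conjecture.

\end{document}
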